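# Vector-valued Variational Principles with Discontinuous Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vector-valued Deville-Godefroy-Zizler principle of Finet, Quarta and Troestler, a bounded below order lower semi-continuous function is perturbed by continuous functions. We ask whether the continuity of the perturbations can be relaxed. Let the range be $\ell^p$, ordered by a closed convex cone with a bounded base and non-empty interior. If $1\leqslant p<2$, the principle extends to order lower semi-continuous perturbations. If $p\geqslant 2$, it is false already for lower semi-continuous ones. When the range is a Banach lattice, the same alternative holds, according as all order intervals are compact or not. Both results are valid for every non-zero Banach space taken as domain.

*Mathematics Subject Classification:* 46B20, 46B40, 46B42, 49J45.

*Keywords and phrases:* Order lower semi-continuity, perturbed minimization, asymptotic uniform smoothness, Pitt's theorem, compact order intervals.

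## Introduction

Let $f$ be a bounded below function from a Banach space $X$ to an ordered Banach space $Y$, and let $Z$ be a complete cone of perturbations. A vector-valued form of the principle of Deville, Godefroy and Zizler [4] asserts that $f+g$ has a strong efficient solution for a dense set of $g\in Z$. Two such theorems are known for arbitrary closed convex pointed ordering cones. In the one of Finet [6], both $f$ and the perturbations are lower semi-continuous (lsc). In the one of Finet, Quarta and Troestler [7, Theorem 27], $f$ is only order lower semi-continuous (o-lsc), but the perturbations are continuous. Do these theorems have a common extension, with $f$ o-lsc and the perturbations lsc, or even o-lsc?

The closest result we know is [7, Remark 29]: the answer is positive if $Y$ has compact order intervals and the Monotone Bounds Property, because $f+g$ is then o-lsc. Later principles of Ekeland or Borwein-Preiss type, such as those of Bednarczuk and Zagrodny [2, 3] and of Kruger, Plubtieng and Seangwattana [9], use perturbations of a prescribed form. Semi-continuous gauges are permitted in [9, Remark 12], but in a fixed direction and for lsc $f$. Examples in which $f+g$ is not o-lsc, like the one in [7, Section 3], do not decide the question. A counter-example needs a whole open set of bad perturbations, in a cone invariant under translations and dilations.

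We construct such counter-examples, and we show that their existence depends on the linear geometry of $Y$. In $\ell^p$, ordered by a cone with a bounded base and non-empty interior, the sum of an o-lsc function and an lsc function can fail to be o-lsc for every $p$. Nevertheless, the extended principle is true exactly when $p<2$ (Corollary 11). Among Banach lattices, the compactness of order intervals used in [7] turns out to be necessary (Corollary 13).

Section 1 fixes the terminology. In section 2, we introduce balanced sequences and obtain them from random reflections of the circle. They exist if the cone is normal and some non-compact operator from $\ell^2$ maps the unit ball into an order interval (Proposition 5). They also exist in every Banach lattice having a non-compact order interval (Proposition 6).

In section 3, we turn any balanced sequence into a counter-example (Theorem 8).

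Section 4 contains the positive result (Theorem 9). It requires a cone with a bounded base and an embedding of $Y$ into the dual of a space whose asymptotic smoothness is better than quadratic. The characterizations for $\ell^p$, for Orlicz sequence spaces and for Banach lattices are then derived.

## 1 Preliminaries and notation

The spaces $X\neq\{0\}$ and $Y$ are real Banach spaces, and $Y$ is ordered by a closed convex pointed cone $K\neq\{0\}$. We write $[y,z]=(y+K)\cap(z-K)$, and $B_E$ denotes the closed unit ball of a space $E$.

The cone $K$ is *normal* if there is a constant $C$ such that $0\leqslant y\leqslant z$ implies $\|y\|\leqslant C\|z\|$. It has a *bounded base* if and only if some $\ell\in Y^*$ satisfies $\ell(y)\geqslant\|y\|$ on $K$, and it is then normal. Every non-zero Banach space carries cones with a bounded base and non-empty interior, for instance $\{y:\|y\|\leqslant\ell(y)\}$ with $\|\ell\|>1$. When $\operatorname{int}K\ne\varnothing$, every bounded set lies in an interval $[-e,e]$.

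We call a sequence $(y_n)$ *almost non-increasing* if $(y_n+\varepsilon_n)$ is non-increasing for some $\varepsilon_n\to0$ in $Y$. Convergent sequences have this property. A function $f:X\to Y$ is *lsc* if $x_n\to x$ implies $f(x)\leqslant f(x_n)+\mathrm o(1)$. It is *o-lsc* if this implication holds whenever $(f(x_n))$ is almost non-increasing. Sums and uniform limits of lsc functions are lsc. Every o-lsc function satisfies [7, Lemma 11]

$$x_n\to x\ \text{ and }\ f(x_n)\to y\quad\Longrightarrow\quad f(x)\leqslant y.\tag{1}$$

A point $\tilde x$ is an *efficient solution* of $f$ if no $x\neq\tilde x$ satisfies $f(x)\leqslant f(\tilde x)$. It is *strong* if, in addition, $f(x_n)\to f(\tilde x)$ implies $x_n\to\tilde x$.

**Definition 1.** A convex cone $Z$ of bounded below functions from $X$ to $Y$ is *admissible* if it is complete for a norm $\|\cdot\|_Z$ on $Z-Z$ and:

(i) $\|g\|_\infty:=\sup_x\|g(x)\|\leqslant\|g\|_Z$ for $g\in Z-Z$;

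(ii) every translate of $g\in Z$ belongs to $Z$ and has the same norm as $g$;

(iii) $g(\alpha\,\cdot)\in Z$ for $g\in Z$ and $\alpha\in\mathbb R$;

(iv) $-be\in Z$ for some $e\in K\setminus\{0\}$ and some bounded continuous $b:X\to\mathbb R$ with bounded support and $b(0)>0$.

These are the hypotheses of [7, Theorem 27], without the continuity of the members of $Z$. We state (i) on $Z-Z$ so that convergence in $Z$ implies uniform convergence.

**Definition 2.** The principle *holds on $X$ for o-lsc perturbations* if, for every admissible cone $Z$ of o-lsc functions and every bounded below o-lsc $f:X\to Y$, the set of $g$ such that $f+g$ has a strong efficient solution is dense in $Z$.

The principle *fails on $X$ for lsc perturbations* if there are an admissible cone $Z$ of lsc functions, an order bounded o-lsc $f:X\to Y$, and a non-empty open set of $g\in Z$ for which $f+g$ has no efficient solution.

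Since lsc functions are o-lsc, the two statements exclude each other.

## 2 Balanced sequences

We want a sequence of pairs $(\varphi_n,\gamma_n)$ in which the oscillation of $\varphi_n$ can be cancelled by $\lambda\gamma_n$, starting from any term and for a dense set of $\lambda$ in an interval.

**Definition 3.** A sequence $(\varphi_n,\gamma_n)_{n\geqslant1}$ in $Y\times Y$ is *balanced* if:

(a) $(\gamma_n)$ is norm bounded, and all $\varphi_n,\gamma_n$ lie in one interval $[-e,e]$;

(b) for every $n$ and every rational $\lambda\in[1,3]$, the set
$$N(n,\lambda):=\{m:\varphi_m+\lambda\gamma_m=\varphi_n+\lambda\gamma_n\}$$
is infinite;

(c) $(\varphi_n)$ has no almost non-increasing subsequence.

For each $n\geqslant2$, fix a positive integer $\pi(n)<n$ and a rational $\lambda_n\in[1,3]$. We do this so that every pair $(k,\lambda)$, with $k\geqslant1$ and $\lambda\in\mathbb Q\cap[1,3]$, equals $(\pi(n),\lambda_n)$ for infinitely many $n$. The next construction resamples a random point while keeping one of its projections fixed, as in a Gibbs sampler.

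**Lemma 4.** *On every atomless probability space there are random variables $(a_n)_{n\geqslant1}$, $(b_n)_{n\geqslant 1}$ and $(d_n)_{n\geqslant2}$, with values in $[-1,1]$, such that the $d_n$ are pairwise orthogonal and, for $1\leqslant k<n$,*

$$a_n+\lambda_nb_n=a_{\pi(n)}+\lambda_nb_{\pi(n)},\qquad \mathbb E\big[(a_n-a_k)d_n\big]\geqslant\tfrac13 .\tag{2}$$

PROOF. Let $\xi_1$ be uniformly distributed on the unit circle of $\mathbb R^2$. Let $\varepsilon_2,\varepsilon_3,\dots$ be independent symmetric signs, independent of $\xi_1$. Using the orthonormal basis

$$u_n=\frac{(1,\lambda_n)}{\sqrt{1+\lambda_n^2}},\qquad v_n=\frac{(\lambda_n,-1)}{\sqrt{1+\lambda_n^2}},$$

define

$$d_n=\varepsilon_n\,(\xi_{\pi(n)}\cdot v_n),\qquad \xi_n=(\xi_{\pi(n)}\cdot u_n)\,u_n+d_nv_n,$$

and write $\xi_n=(a_n,b_n)$. The equality in (2) says that $\xi_n\cdot u_n=\xi_{\pi(n)}\cdot u_n$.

According to the independent sign $\varepsilon_n$, the point $\xi_n$ is either $\xi_{\pi(n)}$ or its reflection in the axis $\mathbb Ru_n$. By induction every $\xi_n$ is uniform on the circle, so $\mathbb E\,d_n^2=1/2$. Moreover, $d_n$ has conditional mean zero given $\xi_1,\varepsilon_2,\dots,\varepsilon_{n-1}$. It is therefore orthogonal to $\xi_{\pi(n)}\cdot u_n$, and to $a_k$ and $d_k$ for $k<n$. Hence

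$$\mathbb E\big[(a_n-a_k)d_n\big]=\frac{\lambda_n}{2\sqrt{1+\lambda_n^2}}\geqslant\frac1{2\sqrt2}>\frac13 .\qquad\square$$

**Proposition 5.** *Suppose that $K$ is normal and that a bounded non-compact operator $T:\ell^2\to Y$ maps $B_{\ell^2}$ into an interval $[-e,e]$. Then $Y$ admits a balanced sequence.*

PROOF. As $T$ is not compact, there is an orthonormal sequence $(h_n)_{n\geqslant2}$ with $\inf\|Th_n\|>0$. The sequence $(Th_n)$ is weakly null. By the Bessaga-Pełczyński selection principle [10], we may assume that it is basic. Thus there is $c>0$ such that $\|\sum\alpha_nTh_n\|\geqslant c\sup|\alpha_n|$ for all $(\alpha_n)\in\ell^2$.

With the notation of Lemma 4, put

$$J\xi=\sum_{n\geqslant2}\mathbb E[\xi d_n]\,Th_n\qquad(\xi\in L^2).$$

By Bessel's inequality, $J(B_{L^2})\subset T(B_{\ell^2})$. The vectors $\varphi_n=Ja_n$ and $\gamma_n=Jb_n$ thus satisfy (a). By (2), they satisfy (b), and $\|\varphi_n-\varphi_k\|\geqslant c/3$ for $k<n$.

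Suppose that $y_j=\varphi_{n_j}+\mathrm o(1)$ is non-increasing for some subsequence $(\varphi_{n_j})$. Since $T(B_{\ell^2})$ is weakly compact, we may assume that $y_j\to y$ weakly. Then $y\leqslant y_j$ for all $j$. By Mazur's theorem, there are convex combinations $z$ of the $y_j$ arbitrarily close to $y$. For each of them, $0\leqslant y_j-y\leqslant z-y$ when $j$ is large. Normality gives $y_j\to y$ in norm, which contradicts the separation of the $\varphi_n$. This proves (c). □

**Proposition 6.** *A Banach lattice having a non-compact order interval admits a balanced sequence.*

PROOF. Assume first that the norm is not order continuous. Then there is a disjoint sequence $0\leqslant y_n\leqslant e$ with $\inf\|y_n\|>0$ [1, Theorem 4.14]. For finite sums, $|\sum\alpha_ny_n|\leqslant(\max|\alpha_n|)\,e$. So $(\alpha_n)\mapsto\sum\alpha_ny_n$ defines an operator on $\ell^2$ to which Proposition 5 applies.

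Assume now that the norm is order continuous and that $[0,u]$ is not compact. The closed ideal $E$ generated by $u$ is order continuous and has a weak unit. By [11, Theorem 1.b.14], it can be identified with an ideal of some $L^1(\Omega,\mu)$, where $\mu$ is a probability, in such a way that $L^\infty\subset E$ and $\|\cdot\|_1\leqslant\|\cdot\|$.

If $\mu$ were purely atomic, $u$ would be the norm convergent sum of its restrictions to the atoms, and $[0,u]$ would be compact. So $\mu$ is atomless on some set $\Omega_0$ of positive measure. Apply Lemma 4 on $\Omega_0$ with the normalized measure, and let $\varphi_n,\gamma_n$ be $a_n,b_n$ extended by zero. Conditions (a) and (b) hold with $e=\mathbf 1_{\Omega_0}$, and $\|\varphi_n-\varphi_k\|\geqslant\mu(\Omega_0)/3$ for $k<n$. A non-increasing sequence $\varphi_{n_j}+\mathrm o(1)$ would be bounded below by $-e$, and hence convergent by order continuity. So (c) holds too. □

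## 3 Failure of the principle for lower semi-continuous perturbations

In an admissible cone, every neighborhood of $g$ contains sums of $g$ and small multiples of its translates and dilates. To keep these extra terms from creating efficient solutions, we place the discontinuities of $g$ on a set which barely meets its affine images. Let $\mathcal A$ be the group of maps $\sigma(t)=\alpha t+\tau$ of $\mathbb R$ with $\alpha\neq0$, and put

$$\omega(\sigma)=|\alpha|+1/|\alpha|\geqslant2 .$$

**Lemma 7.** *There is a Cantor set $P\subset\mathbb R$ such that $P\cap\sigma^{-1}(P)$ is finite for every $\sigma\in\mathcal A\setminus\{\mathrm{id}\}$.*

PROOF. Take a Cantor set $P$ whose elements are algebraically independent over $\mathbb Q$ [13]. The map $\sigma$ is injective and has at most one fixed point. If $P\cap\sigma^{-1}(P)$ were infinite, we could thus find six distinct points $p_i,\sigma p_i$ ($i=1,2,3$) in $P$. They would satisfy the non-trivial polynomial relation

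$$(\sigma p_1-\sigma p_2)(p_1-p_3)=(\sigma p_1-\sigma p_3)(p_1-p_2).\qquad\square$$

**Theorem 8.** *If $Y$ admits a balanced sequence, then the principle fails on every $X$ for lsc perturbations. More precisely, there are $e\in K\setminus\{0\}$, an order bounded o-lsc function $f:X\to Y$, an admissible cone $Z$ of lsc functions and an open ball of $Z$ whose members $g$ all satisfy*

$$\forall x\in X,\ \exists x'\in X,\ \exists c>0,\qquad (f+g)(x')\leqslant(f+g)(x)-ce.\tag{3}$$

PROOF. Let $(\varphi_n,\gamma_n)$ be balanced. After adding $e$ to all terms and rescaling, we may assume that $\varphi_n,\gamma_n\in[0,e]$ and $\|e\|=1$. Let $P$ be given by Lemma 7, and let $\nu$ be an atomless Borel probability with support $P$.

The countably many sets $N(n,\lambda)$ have pairwise disjoint infinite subsets. We can therefore choose $(q_m)\subset P$ so that, for each $(n,\lambda)$, every point of $P$ is a cluster point of $(q_m)_{m\in N(n,\lambda)}$.

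**(i) The basic perturbation.** Put $s_0=1$. Given $s_{n-1}$, let $r_n=2^{-n}s_{n-1}$, and let $\nu_n$ be the normalized restriction of $\nu$ to $]q_n-r_n,q_n+r_n[$. Choose $t_n$ in this interval and $s_n\in\,]0,r_n]$ such that:

- $I_n:=[t_n-s_n,t_n+s_n]$ is disjoint from $P,I_1,\dots,I_{n-1}$;
- $\nu_k(J)\leqslant2^{-n}$ for all $k\leqslant n$ and all intervals $J$ of length $2s_n$.

The first condition can be met because $P$ is nowhere dense and $q_n\notin I_1\cup\dots\cup I_{n-1}$. The second holds for small $s_n$ because the $\nu_k$ are atomless. Since $r_n\leqslant2^{-n}$,

$$\text{every point of $P$ is a cluster point of each sequence }(t_m)_{m\in N(n,\lambda)}.\tag{4}$$

Define

$$\beta_n(t)=\big(1-|t-t_n|/s_n\big)^+,\qquad G(t)=\sum_n\beta_n(t)\gamma_n\in[0,e].$$

The family $(I_n)$ is locally finite in $\mathbb R\setminus P$, so $G$ is continuous there. As $G\geqslant0$ everywhere and $G=0$ on $P$, the function $G$ is lsc.

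On the other hand, $G$ is discontinuous at every point of $P$. Otherwise, by (4), $\gamma_m=G(t_m)$ would tend to $0$ along a subsequence of $N(1,1)$. Then $\varphi_m$ would converge along it, contrary to (c).

**(ii) An estimate in the mean.** For $n\geqslant1$, $\sigma\in\mathcal A$ and $p\in\mathbb R$, set

$$D_{n,\sigma}(p)=\sum_{k<n}|\beta_k(\sigma p)-\beta_k(\sigma t_n)|+\sum_{k\geqslant n}\beta_k(\sigma p).$$

Then $0\leqslant D_{n,\sigma}\leqslant2$, and $D_{n,\sigma}$ is continuous outside $\sigma^{-1}(P)$. We claim that

$$G(\sigma p)-G(\sigma t_n)\leqslant D_{n,\sigma}(p)\,e,\qquad \int D_{n,\sigma}\,d\nu_n\leqslant5\,\omega(\sigma)\,2^{-n}.\tag{5}$$

The first inequality follows from $0\leqslant\gamma_k\leqslant e$. For the second, let $\alpha$ be the slope of $\sigma$. The sum over $k<n$ has at most two non-zero terms. On the support of $\nu_n$, each of them is at most $2|\alpha|r_n/s_{n-1}=2|\alpha|2^{-n}$. For $k\geqslant n$, the set $\sigma^{-1}(I_k)$ is covered by at most $1+1/|\alpha|$ intervals of length $2s_k$, so its $\nu_n$-measure is at most $(1+1/|\alpha|)2^{-k}$. The integral is therefore at most $(4|\alpha|+2+2/|\alpha|)2^{-n}$, which proves (5).

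**(iii) The cone $Z$.** Fix $v\in X$ and $x^*\in X^*$ with $\|v\|=\|x^*\|=x^*(v)=1$, and put $G_\sigma=G\circ\sigma\circ x^*$. Let $H$ be the Banach space of bounded Lipschitz functions $h:X\to Y$ all of whose increments $h(x')-h(x)$ lie in $\mathbb Re$. Consider the functions

$$g=h+\sum_{\sigma\in\mathcal A}c_\sigma G_\sigma,\qquad h\in H,\quad c_\sigma\in\mathbb R,$$

for which

$$|||g|||:=\|h\|_\infty+\operatorname{Lip}(h)+\sum_\sigma\omega(\sigma)|c_\sigma|<\infty .$$

Only countably many $c_\sigma$ are non-zero, and the series converges uniformly.

This representation is unique. Indeed, suppose that $g=0$ and $c_{\sigma_0}\ne0$. Then

$$c_{\sigma_0}G(t)=-h\big(\sigma_0^{-1}(t)v\big)-\sum_{\sigma\neq\sigma_0}c_\sigma G(\sigma\sigma_0^{-1}t)\qquad(t\in\mathbb R).$$

By Lemma 7, the right-hand side is continuous at all but countably many points of $P$. This contradicts step (i).

These functions thus form a Banach space. Let $Z$ be the closed cone on which all $c_\sigma\geqslant0$, with the norm $\|g\|_Z=\max(1,\sup_n\|\gamma_n\|)\,|||g|||$. Each $g\in Z$ is lsc, is bounded below by $h(0)-2\|h\|_\infty e$, and satisfies $\|g\|_\infty\leqslant\|g\|_Z$. This last inequality holds on $Z-Z$ as well.

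A translation acts isometrically on $H$ and permutes the $G_\sigma$ without changing the slopes. A dilation by $a\neq0$ preserves $H$, permutes the $G_\sigma$, and multiplies the weights by at most $|a|+1/|a|$. Dilation by $0$ produces a constant, which belongs to $H$. Finally, $-(1-\|\cdot\|)^+e\in H$. So $Z$ is admissible.

**(iv) The function $f$.** Define $f:X\to[0,10e]$ by

$$f(x)=\begin{cases}\varphi_n+8\cdot2^{-n}e&\text{if }x^*(x)=t_n,\\ 10e&\text{if }x^*(x)\notin\{t_1,t_2,\dots\}.\end{cases}$$

Let $x_j\to x$, with $(f(x_j))$ almost non-increasing. By (c), only finitely many of the $t_n$ occur among the numbers $x^*(x_j)$. So, for large $j$, either $x^*(x_j)=x^*(x)$ or $f(x_j)=10e$. In both cases $f(x)\leqslant f(x_j)$. Hence $f$ is o-lsc.

**(v) Proof of (3).** Let $g\in Z$ satisfy $|||g-2G_{\mathrm{id}}|||<1$. Then

$$g=\lambda G_{\mathrm{id}}+R,\qquad R=h+\sum_{\sigma\ne\mathrm{id}}c_\sigma G_\sigma,\qquad|\lambda-2|<\tfrac12,\qquad|||R|||<1 .$$

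Fix $x\in X$. For $p\in\mathbb R$, put $x(p)=x+(p-x^*(x))v$, so that $x^*(x(p))=p$.

Suppose first that $x^*(x)$ is none of the $t_n$, and take $x'=x(t_3)$. The function $f+\lambda G_{\mathrm{id}}$ is at least $10e$ at $x$ and at most $5e$ at $x'$. Also,

$$R(x')-R(x)\leqslant\Big(2\|h\|_\infty+\sum_{\sigma\neq\mathrm{id}} c_\sigma\Big)e\leqslant2e .$$

So (3) holds with $c=3$.

Suppose now that $x^*(x)=t_n$, and put

$$D(p)=\operatorname{Lip}(h)\,|p-t_n|+\sum_{\sigma\neq\mathrm{id}}c_\sigma D_{n,\sigma}(p).$$

We have $c_\sigma\geqslant0$, and $|p-t_n|\leqslant2\cdot2^{-n}$ on the support of $\nu_n$. Hence (5) gives

$$R(x(p))-R(x)\leqslant D(p)e\quad(p\in\mathbb R),\qquad\int D\,d\nu_n\leqslant5\cdot2^{-n}.$$

By Lemma 7 and uniform convergence, $D$ is continuous at all but countably many points of $P$. As $\nu_n$ is atomless, there is a continuity point $p\in P$ of $D$ with $D(p)\leqslant5\cdot2^{-n}$.

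Choose a rational $\lambda'\in[1,3]$ with $|\lambda-\lambda'|\leqslant2^{-n-1}$. By (4), there is $m\in N(n,\lambda')$ with $m\geqslant n+4$ and $D(t_m)\leqslant6\cdot2^{-n}$. For $x'=x(t_m)$ we obtain

$$\begin{aligned}(f+g)(x')-(f+g)(x)&=(\lambda-\lambda')(\gamma_m-\gamma_n)+8(2^{-m}-2^{-n})e+R(x')-R(x)\\&\leqslant\big(\tfrac12+\tfrac12-8+6\big)2^{-n}e=-2^{-n}e .\end{aligned}$$

This proves (3). Since $K$ is pointed, the point $x'$ in (3) differs from $x$, so $f+g$ has no efficient solution. □

## 4 Perturbed minimization principle with order lower semi-continuous perturbations

We now show that the exponent $2$ in Proposition 5 cannot be lowered. The *modulus of asymptotic uniform smoothness* of a Banach space $W$, which goes back to Milman [12] (see [8]), is

$$\bar\rho_W(s)=\sup_{\|u\|=1}\ \inf_{W_0}\ \sup_{z\in B_{W_0}}\big(\|u+sz\|-1\big),$$

where $W_0$ runs over the closed subspaces of finite codimension.

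**Theorem 9.** *Suppose that $K$ has a bounded base and that $Y$ is isomorphic to a subspace of $W^*$, where $W$ is a Banach space such that*

$$\liminf_{s\to0^+}\bar\rho_W(s)/s^2=0.\tag{6}$$

*Then the principle holds on every $X$ for o-lsc perturbations.*

**Examples 10.** We have $\bar\rho_{\ell^q}(s)=(1+s^q)^{1/q}-1$ for $1<q<\infty$, and $\bar\rho_{c_0}(s)=0$ for $s\leqslant1$. So the hypothesis on $Y$ holds for $\ell^p$ with $1\leqslant p<2$.

More generally, it holds if $Y$ has a Schauder basis whose successive blocks $y_i$ satisfy $\|\sum y_i\|^p\geqslant c\sum\|y_i\|^p$, for some $c>0$ and $1<p<2$. To see this, renorm $Y$ by $\sup(\sum_i\|E_iy\|^p)^{1/p}$, the supremum being over finite families of projections $E_i$ onto successive intervals of the basis. The basis projections then satisfy $\|y\|^p\geqslant\|P_ny\|^p+\|y-P_ny\|^p$. The closed span $W$ of the coordinate functionals norms $Y$. Hölder's inequality gives $\bar\rho_W(s)\leqslant(1+s^q)^{1/q}-1$, where $q>2$ is conjugate to $p$.

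The proof of Theorem 9 follows the Baire category scheme of [4]. We also perturb a linear functional, as in Stegall's principle [14], and use a measure of non-compactness, as in [15]. Compactness is obtained by comparing orders of growth, an idea familiar from the proofs of Pitt's theorem in [5, 8]. The additional ingredient is to vary the scalarizing functional and the size of $g$ together. The mixed term of this variation controls $g$ separately from $f+g$.

PROOF OF THEOREM 9. Let $Z$ be an admissible cone of o-lsc functions, and let $f$ be o-lsc and bounded below. We may assume that $f\geqslant0$. After renorming $Y$ and multiplying $\|\cdot\|_Z$ by a constant, we may also assume that $Y\subset W^*$ isometrically.

Take $\ell\in Y^*$ with $\ell(y)\geqslant\|y\|$ on $K$. For $w\in U:=\frac12B_W$, put $\ell_w(y)=\ell(y)+\langle y,w\rangle$, so that $\ell_w(y)\geqslant\|y\|/2$ on $K$. For $(w,g)$ in the complete metric space $U\times Z$ and $\rho>0$, define

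$$F_{w,g}=\ell_w\circ(f+g),\qquad m(w,g)=\inf_XF_{w,g},\qquad S(w,g,\rho)=\{F_{w,g}<m(w,g)+\rho\}.$$

For a subset $E$ of $W^*$, let $\chi(E)$ be the infimum of the $r>0$ such that finitely many balls of $W^*$ of radius $r$ cover $E$. For $\eta>0$, consider the following two subsets of $U\times Z$:

- $O_\eta$ consists of the $(w,g)$ for which some $S=S(w,g,\rho)$ has diameter less than $\eta$;
- $O'_\eta$ consists of the $(w,g)$ for which some $S=S(w,g,\rho)$ satisfies $\chi(g(S))<\eta$ and $\chi((f+g)(S))<\eta$.

**(i) Both sets are open.** With $L=\|\ell\|+1$, we have

$$F_{w,g}(x)\geqslant\tfrac12\|f(x)\|-L\|g\|_\infty,\qquad|m(w,g)|\leqslant L\big(\|f(0)\|+\|g\|_\infty\big).\tag{7}$$

So, when $g$ ranges over a bounded part of $Z$, all the sets $S(w,g,1)$ lie in one set on which $f$ is norm bounded. The infima can be computed on that set, and there $F_{w',g'}\to F_{w,g}$ uniformly as $(w',g')\to(w,g)$. It follows that, for $0<\rho\leqslant1$,

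$$S(w',g',\rho/2)\subset S(w,g,\rho)$$

whenever $(w',g')$ is close enough to $(w,g)$. Since also $\|g'-g\|_\infty\to0$, both $O_\eta$ and $O'_\eta$ are open.

**(ii) The set $O_\eta$ is dense.** Let $b$ and $e$ be as in Definition 1. After a dilation, the support of $b$ has diameter less than $\eta$. Given $(w,g)$ and $\varepsilon>0$, put $\kappa=\varepsilon b(0)\ell_w(e)>0$. Choose $x_0\in S(w,g,\kappa/2)$, and let $g'=g-\varepsilon b(\cdot-x_0)e\in Z$.

Then $m(w,g')<m(w,g)-\kappa/2$, while $F_{w,g'}\geqslant m(w,g)$ outside $x_0+\operatorname{supp}b$. Hence $S(w,g',\kappa/2)\subset x_0+\operatorname{supp}b$, and $(w,g')\in O_\eta$. Moreover, $\|g'-g\|_Z=\varepsilon\|be\|_Z$ is as small as we wish.

**(iii) The set $O'_\eta$ is dense.** Fix $(w_0,g_0)$ with $\|w_0\|<1/2$, and $r>0$ with $\|w_0\|+3r\leqslant1/2$. For $|t|<1$, let $g_t=(1+t)g_0\in Z$. It suffices to find $(w,g_t)\in O'_\eta$ with

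$$\|w-w_0\|<2r,\qquad|t|<r.\tag{8}$$

By (7), $|m(w,g_t)|$ is bounded on $U\times\,]-1,1[$, say by $M$. Put $A=2M+1$ and $\psi(v)=\max(\|v\|,1)$, and define on this set

$$\Phi(w,t)=m(w,g_t)+A\,\psi\Big(\frac{w-w_0}r\Big)+A\,\frac{t^2}{r^2}.$$

Let $0<\theta<1$. By (6), there is $s\in\,]0,1[$ such that $\bar\rho_W(s)<\delta^2$, where $\delta:=\theta s$. Choose $(w,t)$ with

$$\Phi(w,t)<\inf\Phi+\delta^2 .\tag{9}$$

Write $v=(w-w_0)/r$. As $\inf\Phi\leqslant\Phi(w_0,0)\leqslant M+A$, we get $\psi(v)+t^2/r^2<2$. This implies (8).

Write $v=\|v\|u$ with $\|u\|=1$. There is a closed subspace $W_0$ of finite codimension such that $\|\pm u+sz\|\leqslant1+\delta^2$ for all $z\in B_{W_0}$. Then

$$\psi(v+sz)\leqslant\psi(v)+\delta^2\qquad(z\in B_{W_0}).\tag{10}$$

For $\|v\|\geqslant1$ this follows from the triangle inequality. For $\|v\|<1$ it holds because $v$ is a convex combination of $u$ and $-u$.

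Now let $x\in S:=S(w,g_t,\delta^2)$ and $z\in B_{W_0}$. By (8), the two points

$$(w_\pm,t_\pm)=(w\pm rsz,\ t\mp r\delta)$$

lie in the domain of $\Phi$. In the average over these points the linear terms cancel:

$$\tfrac12\sum_\pm F_{w_\pm,g_{t_\pm}}(x)=F_{w,g_t}(x)-r^2s\delta\,\langle g_0(x),z\rangle,\qquad\tfrac12\sum_\pm\frac{t_\pm^2}{r^2}=\frac{t^2}{r^2}+\delta^2 .$$

Using $x\in S$ and (10), we deduce that

$$\inf\Phi\leqslant\tfrac12\sum_\pm\Phi(w_\pm,t_\pm)\leqslant\Phi(w,t)+(2A+1)\delta^2-r^2s\delta\,\langle g_0(x),z\rangle .$$

In the same way,

$$\inf\Phi\leqslant\Phi(w-rsz,t)\leqslant\Phi(w,t)+(A+1)\delta^2-rs\,\langle(f+g_t)(x),z\rangle .$$

Put $C=(2A+2)/r^2$, a constant independent of $\theta$. In view of (9) and $\delta=\theta s$, the last two inequalities give

$$\langle g_0(x),z\rangle\leqslant C\theta,\qquad\langle(f+g_t)(x),z\rangle\leqslant C\theta\qquad(x\in S,\ z\in B_{W_0}).$$

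For $y\in W^*$, the supremum of $\langle y,z\rangle$ over $B_{W_0}$ is the distance from $y$ to the finite-dimensional space $W_0^\perp$. So the sets $g_t(S)$ and $(f+g_t)(S)$ lie within distance $2C\theta$ of $W_0^\perp$. They are bounded, by (7), and hence $\chi\leqslant2C\theta$ for both. For small $\theta$, we conclude that $(w,g_t)\in O'_\eta$.

**(iv) Conclusion.** By Baire's theorem, $\bigcap_n(O_{1/n}\cap O'_{1/n})$ is dense in $U\times Z$. Its projection is then dense in $Z$. Let $(w,g)$ belong to this intersection.

The diameter of $S(w,g,\rho)$ tends to $0$ with $\rho$, so all minimizing sequences of $F_{w,g}$ converge to one point $\tilde x$. Let $(x_n)$ be such a sequence. It eventually lies in each $S(w,g,\rho)$, so $(g(x_n))$ and $((f+g)(x_n))$ are totally bounded. Along a subsequence, $f(x_n)\to y_1$ and $g(x_n)\to y_2$. Applying (1) to $f$ and to $g$ separately, we get $(f+g)(\tilde x)\leqslant y_1+y_2$. Since $\ell_w$ is positive, $F_{w,g}(\tilde x)=m(w,g)$.

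Consequently, any sequence with $(f+g)(x'_n)\leqslant(f+g)(\tilde x)+\mathrm o(1)$ is minimizing for $F_{w,g}$ and converges to $\tilde x$. In particular, $\tilde x$ is a strong efficient solution of $f+g$. □

Theorems 8 and 9 lead to the following characterizations.

**Corollary 11.** *Let $Y=\ell^p$ be ordered by a cone with a bounded base and non-empty interior. If $1\leqslant p<2$, the principle holds on every $X$ for o-lsc perturbations. If $2\leqslant p\leqslant\infty$, it fails on every $X$ for lsc perturbations.*

PROOF. For $p<2$, use Theorem 9 and Examples 10. For $p\geqslant2$, the inclusion $\ell^2\to\ell^p$ is not compact. It maps the unit ball into an order interval because $\operatorname{int}K\neq\varnothing$. So Proposition 5 and Theorem 8 apply. □

Let $M$ be a non-degenerate Orlicz function with $M(1)=1$, and let $h_M$ be the closed span of the unit vectors in $\ell_M$. The upper index $q_M\in[1,\infty]$ is the infimum of the $p$ for which there is $c>0$ with $M(\lambda t)\geqslant c\,t^pM(\lambda)$ for all $0<\lambda,t\leqslant1$.

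**Corollary 12.** *Let $Y=h_M$ be ordered by a cone with a bounded base and non-empty interior. If $q_M<2$, the principle holds on every $X$ for o-lsc perturbations. Otherwise, it fails on every $X$ for lsc perturbations.*

PROOF. Let $q_M<p<2$, and let $y_i$ be successive non-zero blocks with $\|\sum y_i\|=1$. Then

$$1=\sum_{i,j}M(|y_i(j)|)\geqslant c\sum_i\|y_i\|^p\sum_jM\big(|y_i(j)|/\|y_i\|\big)=c\sum_i\|y_i\|^p .$$

So Theorem 9 applies, by Examples 10. If $q_M\geqslant2$, then $h_M$ contains an isomorphic copy of $\ell^{q_M}$, or of $c_0$ when $q_M=\infty$ [10, Theorem 4.a.9]. There is thus a non-compact operator from $\ell^2$ to $h_M$, and we conclude as in Corollary 11. □

**Corollary 13.** *Let $Y$ be a Banach lattice with its own order. If all order intervals are compact, the principle holds on every $X$ for o-lsc perturbations. Otherwise, it fails on every $X$ for lsc perturbations.*

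PROOF. The second assertion follows from Proposition 6 and Theorem 8. The first is contained in [7, Remark 29], and we recall the reason. Banach lattices have the Monotone Bounds Property, so $f+g_0$ is o-lsc for every $g_0\in Z$ [7, Lemma 22]. The continuous members of $Z$ form an admissible cone containing $0$. By [7, Theorem 27], this cone contains arbitrarily small $h$ such that $f+g_0+h$ has a strong efficient solution. □

In particular, the theorems of [6] and [7] have no common extension to o-lsc functions and lsc perturbations when $Y$ is $L^p[0,1]$ ($1\leqslant p\leqslant\infty$), $\mathcal C[0,1]$ or $\ell^\infty$ with the usual order. By Corollary 11, the same is true for $\mathbb R\times\ell^2$ with the Lorentz cone.

**Remark 14.** The positive half of Corollary 11 does not come from a sum rule. In the setting of that corollary, with any $p$, choose $e$ such that $B_Y\subset[-e,e]$, and let $(e_n)$ be the unit vectors. On $\mathbb R$, put $f(1/n)=e_n$ and $f=3e$ elsewhere. Put $g(1/n)=e-e_n$, $g(0)=0$ and $g=2e$ elsewhere.

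The function $g$ is lsc. For a cone with a bounded base, every norm bounded almost non-increasing sequence converges. So $(e_n)$ has no almost non-increasing subsequence, and $f$ is o-lsc. But $(f+g)(1/n)=e$ and $(f+g)(0)=3e$, so $f+g$ is not o-lsc.

**Remark 15.** Neither hypothesis of Theorem 9 can be removed. Since $\bar\rho_{\ell^2}(s)\leqslant s^2/2$, Corollary 11 shows that (6) cannot even be weakened to $\bar\rho_W(s)=\mathrm O(s^2)$.

As for the base, let $1\leqslant p<2$ and order $\ell^p(\{0,1,\dots\})$ by

$$K=\{y:y(0)\geqslant\textstyle\sup_{n\geqslant1}|y(n)|\}.$$

This cone has non-empty interior. With $\pi(n)$ and $\lambda_n$ as in section 2, and $\lambda_1=1$, put

$$\gamma_n=e_n,\qquad\varphi_1=-e_1,\qquad\varphi_n=\varphi_{\pi(n)}+\lambda_n(e_{\pi(n)}-e_n).$$

Condition (b) is immediate. The vector $\varphi_n$ is supported in $\{1,\dots,n\}$, its $n$-th coordinate is $-\lambda_n$, and its other non-zero coordinates are differences of two $\lambda_k$. So (a) holds with $e=3e_0$. If $k<n$ and $\varphi_n\leqslant\varphi_k+\varepsilon$, comparing the coordinates $0$ and $n$ gives $\|\varepsilon\|\geqslant1/2$, which proves (c). By Theorem 8, the principle fails for this cone.

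**Remark 16.** For cones with a bounded base and non-empty interior, Proposition 5 and Theorem 8 show that the extended principle forces every operator from $\ell^2$ to $Y$ to be compact. The proofs of Corollaries 11 and 12 show that this condition is also sufficient in the spaces $\ell^p$ and $h_M$. We do not know whether it is sufficient in general.
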